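# Rotations to Sparsity Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many factors can be rotated to sparsity in polynomial time? With $G$ responses, fourth-moment methods applied to whitened principal components stop at about $\sqrt G$ factors. We show that the Indian Buffet Process (IBP) allows polynomially more, because it orders the factors by strength. We consider $n\le G$ observations, independent Gaussian factors, Gaussian noise with bounded variances, and loadings with a point-mass spike and a Laplace slab. If the IBP intensity satisfies $1\le\alpha\le G^{-\varepsilon}\min(n,\,n^{1/2}G^{1/4})$, a polynomial-time algorithm recovers the loading matrix, up to signs and order, with vanishing relative error. If $n^{1/2}G^{1/4+\varepsilon}\le\alpha\le n$, polynomials of degree $G^{c}$ cannot estimate the orientation of the dense factors, even when their coefficients are arbitrary functions of the exact second moments. For $n=G$ the transition is at $\alpha=G^{3/4}$. Both results follow from theorems on general sequences of inclusion probabilities, governed by a single crowding number. As a consequence, an orthogonal Bernoulli–Gaussian dictionary with $K$ atoms can be learned in polynomial time from $K^{4/3+\varepsilon}$ samples when its inclusion probabilities are drawn from a bounded density on a compact subinterval of $(0,1)$.

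**Keywords:** Factor Rotation; Indian Buffet Process; Low-degree Polynomials; Sparse Factor Analysis; Spike-and-slab Prior.

## 1 Rotations to Sparsity Revisited

A factor model for $n$ observations on $G$ responses can be read one response at a time. The $j$th column of the $n\times G$ data matrix $Y$ is
$$y^j=\Omega\beta_j+\sigma_je_j,\qquad e_j\sim\mathcal N_n(0,I),\tag{1.1}$$
where $\Omega$ is an $n\times K$ matrix of independent standard normal factors and $\beta_j'$ is the $j$th row of the loading matrix $B$. The likelihood does not distinguish $B$ from its rotations. Ročková and George (2014) let a prior choose among them. They combined spike-and-slab loadings with the stick-breaking form of the IBP, and searched for a sparse orientation with a parameter-expanded EM algorithm. Their model places no fixed bound on the number of factors. We ask how many factors a fast method can actually orient.

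The available theory comes from varimax, dictionary learning and independent component analysis (Rohe and Zeng, 2023; Bing et al., 2023; Zhai et al., 2020). There the $G$ responses play the role of the sample, and the data are whitened before rotation. Auddy and Yuan (2023) showed that a sample of order $K$ suffices statistically and one of order $K^2$ suffices in polynomial time. They also gave a worst-case low-degree lower bound at $K^2$, up to logarithms. Better guarantees exist when every column is very sparse (Spielman et al., 2012; Błasiok and Nelson, 2016). The IBP, however, produces about $\alpha\log2$ factors that each load on half the responses or more. These results therefore point to a barrier at $\alpha\approx\sqrt G$.[^1]

Whitening discards the strengths of the factors. Ročková and George (2014, Remark 2.2) viewed the ordering of the inclusion probabilities as a partial remedy for label switching. We show that it also reduces the computational cost of rotation, even when neighboring strengths are far too close for principal components to separate them.

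The reason is as follows. The empirical covariance of $\ell$ factors fluctuates by about $\sqrt{\ell/n}$. Second moments should therefore confuse $\ell$ factors only when their relative strengths agree to that precision. Consecutive IBP log-strengths differ by about $1/\alpha$, which gives $\ell\approx\alpha^2/n$. Rotating within such a group requires $G\approx\ell^2$ responses. This suggests the threshold
$$\alpha\approx n^{1/2}G^{1/4},\tag{1.2}$$
which exceeds $\sqrt G$ whenever $n$ does.

We establish this threshold from both sides. Below it, we give an algorithm that rotates within narrow spectral windows. Above it, we prove a lower bound for low-degree polynomials. Ordinary low-degree polynomials cannot form such narrow windows, so we allow them unrestricted use of the second moments. The lower bound holds for the prior itself, with every loading column non-Gaussian.

Several ingredients have earlier sources. Jolliffe (1989) proposed rotating principal components with nearly equal eigenvalues. Eigenvectors that spread over an intermediate number of coordinates appear in the Rosenzweig–Porter model (von Soosten and Warzel, 2019), and our control of them follows the relative perturbation approach of Jirak and Wahl (2023). Within a window we use cumulant matrices (Cardoso and Souloumiac, 1993) and random contractions (Schramm and Steurer, 2017). The lower bound adapts the cumulant method of Schramm and Wein (2022) to the conditional law of the rotation given the second moments.

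Section 2 introduces the model and the crowding number. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 applies them to the IBP and to dictionary learning. Section 6 discusses their scope, and the longer proofs are in the Appendix.

## 2 Infinite Factor Models and the Crowding Number

Throughout, $n\le G$, $K\le G$ and $G\to\infty$. Given $\theta=(\theta_1,\dots,\theta_K)\in(0,1]^K$, the loadings are
$$\beta_{jk}=\gamma_{jk}\xi_{jk},\qquad\gamma_{jk}\sim\text{Bernoulli}(\theta_k).\tag{2.1}$$
The slab variables $\xi_{jk}$ have a fixed symmetric law with unit variance and all moments finite. We assume
$$\mathsf E\xi^4-3\theta_k\ge c_0>0\quad\text{for all }k.\tag{2.2}$$
The fourth cumulant of $\beta_{jk}$ is then $\kappa_k=\kappa(\theta_k)\asymp\theta_k$, where $\kappa(t)=t(\mathsf E\xi^4-3t)$. Condition (2.2) always holds for the Laplace slab. It holds for the Gaussian slab when the $\theta_k$ are bounded away from one.

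The $\sigma_j$ are iid in a fixed compact subset of $(0,\infty)$. Given $\theta$, the variables $\Omega,\gamma_{jk},\xi_{jk},\sigma_j,e_j$ are all independent.

Put $x_j=y^j/\sqrt n$, $A=\Omega/\sqrt n=[a_1,\dots,a_K]$ and $\Theta=\operatorname{diag}(\theta)$, and let $b_k$ be the $k$th column of $B$. Given $A$ and $\theta$, the $x_j$ are iid with covariance
$$S=A\Theta A'+\tau I,\qquad\tau=\mathsf E\sigma_j^2/n.\tag{2.3}$$

**Definition 2.1.** The *crowding number* $\ell(\theta)$ is the largest integer $\ell$ such that $\ell$ of the values $\log\theta_k$ lie in an interval of length $\sqrt{\ell/n}$.

Equal inclusion probabilities give $\ell(\theta)=K$. The IBP gives a much smaller value.

### 2.1 Crowding under the Prior

By the IBP prior we mean the stick-breaking law of Teh et al. (2007),
$$\theta_k=\nu_1\cdots\nu_k,\qquad\nu_l\overset{\text{iid}}\sim\mathcal B(\alpha,1),\tag{2.4}$$
truncated at $K=G$. An event has *overwhelming probability* if its complement has probability $O(G^{-r})$ for every fixed $r$.

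**Remark 2.1.** The expected number of nonzero loadings removed by truncation is $G(\alpha+1)\{\alpha/(\alpha+1)\}^{G+1}$. For $\alpha\le G^{1-\varepsilon}$, with overwhelming probability none is removed.

**Lemma 2.1.** *Under (2.4), with overwhelming probability:*

*(a) $\ell(\theta)\lesssim(\alpha^2/n+1)\log^4G$;*

*(b) for every $\ell\ge\sqrt G$, any $\ell$ consecutive values $\log\theta_k$ lie in an interval of length $2\ell/\alpha$.*

*Proof.* The gaps $-\log\nu_l$ are independent exponentials with rate $\alpha$. Chernoff's inequality gives (b). The probability that $r$ consecutive gaps sum to at most $1/\alpha$ is at most $1/r!$. Hence, with overwhelming probability, no interval of length $1/\alpha$ contains more than $\log^2G$ points. Then $\ell=\ell(\theta)$ satisfies $\ell\le(\alpha\sqrt{\ell/n}+1)\log^2G$, which gives (a). □

## 3 The Windowed Approach to Factor Rotation

The algorithm takes only $Y$ and a constant $\varepsilon\in(0,1/2]$ as input. Set
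$$\bar\ell=G^{-\varepsilon}\min(n,\sqrt G),\qquad\delta=G^{-\varepsilon/9},\qquad L=\lceil1/\varepsilon\rceil .$$
Split the responses into two halves, and split each half into nearly equal batches numbered $0,\dots,L+1$. The steps below are run within each half, for every multiple $t$ of $G^{-2}$ in $[G^\varepsilon/n,\,2]$.

### 3.1 The Filtering Step

Let $\widehat S$ be the average of $x_jx_j'$ over batch $0$. Define
$$\eta=G^{\varepsilon/4}\max\Big\{\sqrt{\bar\ell/n},\ (tG)^{-1/2}\Big\},\qquad w=\eta t,\qquad F(\lambda)=\frac{w^2}{(\lambda-t)^2+w^2}.$$
Compute $\widehat F=F(\widehat S)$, and replace $x_j$ by $z_j=\widehat Fx_j$ in the other batches.

The filter requires no eigenvalue gap. The next lemma shows that it acts almost as if it multiplied each true factor by a scalar. Write $p_m=\widehat Fa_m$, $P=\widehat FA$, $f_m=F(\theta_m+\tau)$ and $d=t\eta\sqrt{n\bar\ell}+1$. Matrix norms are operator norms unless marked otherwise.

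**Lemma 3.1.** *If $\ell(\theta)\le\bar\ell$, then for every fixed $c>0$, with overwhelming probability:*

*(i) $\|p_m-f_ma_m\|\lesssim\delta\sqrt{t/\theta_m}$ for all $m$;*

*(ii) $\|\Theta^{1/2}P'P\Theta^{1/2}-\operatorname{diag}(\theta_mf_m^2)\|\lesssim\delta t$;*

*(iii) $\|\widehat FS\widehat F\|\lesssim t$ and $\operatorname{tr}(\widehat FS\widehat F)\le G^cd$.*

*The lemma remains true if $\bar\ell$ is replaced throughout by $G^{-\varepsilon}n$.*

*Proof.* Appendix (Section 7.2).

### 3.2 The Rotation Step

Arrange batch $s\ge1$ into disjoint pairs $(z,\tilde z)$. For a symmetric matrix $Z$, let $\widehat{\mathcal T}_s[Z]$ be the average over these pairs of
$$h(Z)=\tfrac12(z'Zz-\tilde z'Z\tilde z)(zz'-\tilde z\tilde z')-(z'Z\tilde z)(z\tilde z'+\tilde zz').\tag{3.1}$$
This is an unbiased estimate of the fourth cumulant tensor of $z$ contracted with $Z$.

Draw $G^2$ independent vectors $g\sim\mathcal N_n(0,I)$. For each, compute a unit eigenvector $u$ for the largest eigenvalue of
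$$\widehat{\mathcal T}_L\circ\cdots\circ\widehat{\mathcal T}_1[gg'].\tag{3.2}$$

### 3.3 The Screening Step

For each candidate $u$, form $Z_u=\widehat{\mathcal T}_{L+1}[uu']$. Retain $v=\widehat Fu/\|\widehat Fu\|$ if
$$u'Z_uu\ge t/\log G\qquad\text{and}\qquad\operatorname{tr}Z_u-u'Z_uu\le\delta t.\tag{3.3}$$
Pool the retained vectors over $t$. Go through them in turn, dropping any whose absolute inner product with an earlier one exceeds $1/2$.

Finally, match vectors from the two halves whose absolute inner product exceeds $1/2$, align their signs, and discard unmatched vectors. Each match gives a factor estimate $\widehat a$, taken to be either of the two vectors. It also gives a loading column $\widehat b$ with entries $v'x_j$, where $v$ comes from the half that does not contain $j$.

**Theorem 3.1.** *Assume the model of Section 2 and*
$$\ell(\theta)\le G^{-\varepsilon}\min(n,\sqrt G).$$
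*The algorithm runs in time $O(G^C)$ for an absolute constant $C$. With overwhelming probability, its outputs correspond to distinct true factors, and these include every $k$ with $\theta_k\ge G^\varepsilon/n$. After a change of sign, the output corresponding to factor $k$ satisfies*
$$\max\left\{\|\widehat a-a_k\|_2,\ \ \|\widehat b-b_k\|_\infty,\ \ \frac{\|\widehat b-b_k\|_2}{\sqrt{G\theta_k}}\right\}\le G^{-\varepsilon/20}.$$

*Proof.* Appendix (Section 7.3).

**Remark 3.1.** The output contains no spurious or split factors. Thresholding $\widehat b$ at $G^{-\varepsilon/20}$ sets every true zero to zero and keeps every loading larger than $2G^{-\varepsilon/20}$ in absolute value.

## 4 Crowded Factors and the Limits of Fast Rotation

Without a restriction on computation, the bound $\sqrt G$ on the crowding number is unnecessary.

**Theorem 4.1.** *Assume the model of Section 2, with $\mathsf E\xi^4$ known and $\ell(\theta)\le G^{-\varepsilon}n$ for some $\varepsilon\in(0,1/2]$. With overwhelming probability, an exhaustive search returns vectors that are each within $O(G^{-\varepsilon/36})$ of some $\pm a_k$. Every $k$ with $\theta_k\ge1/2$ is represented.*

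*Proof.* Appendix (Section 7.4).

To measure recovery without fixing signs or labels, we use the tensors $a_k^{\otimes4}$ and their sums. Tensor norms are Euclidean.

**Definition 4.1.** A *spectral estimator of degree $D$* is a square-integrable $M\in(\mathbb R^n)^{\otimes4}$ whose entries are polynomials of degree at most $D$ in $Y$. Their coefficients may be arbitrary measurable functions of $S$ and $\theta$.

Such an estimator may use all eigenvalues and eigenvectors of $S$. If $S$ is substituted for $\widehat S$, the tensor representing the linear map in (3.2) is a spectral estimator of degree $4L$.

**Theorem 4.2.** *Let the slab be Laplace or Gaussian, and fix $\varepsilon,\theta_0>0$. Let $J$ be a set of $\ell$ factors, where $G^{1/2+\varepsilon}\le\ell\le n$. Suppose that $\theta_m\ge\theta_0$ for $m\in J$, and that these $\log\theta_m$ lie in an interval of length $G^{-\varepsilon/3}\sqrt{\ell/n}$. There are $c,C>0$, depending only on $\varepsilon$ and $\theta_0$, such that for large $G$ every spectral estimator of degree at most $G^c$ satisfies*
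$$|\mathsf E\langle M,a_k^{\otimes4}\rangle|\le\frac C\ell\,(\mathsf E\|M\|^2)^{1/2}\qquad\text{for all }k\in J.\tag{4.1}$$

*Proof.* Appendix (Section 7.6).

**Remark 4.1.** A sum of $N\le G$ orthonormal tensors has correlation $N^{-1/2}\ge G^{-1/2}$ with each summand. This is the benchmark for unlabeled recovery, and (4.1) falls below it by a power of $G$.

**Remark 4.2.** Suppose $n\ge G^{1/2+2\varepsilon}$ and the factors with $\theta_m\ge\theta_0$ have crowding number $\ell_0\ge G^{1/2+2\varepsilon}$. Split the crowded factors into consecutive groups of size $\ell=\lceil G^{1/2+\varepsilon}\rceil$. One group spans at most $2\sqrt{\ell/\ell_0}\sqrt{\ell/n}$, so it can serve as $J$. For such $n$, and inclusion probabilities bounded below, Theorems 3.1 and 4.2 therefore meet at $\ell(\theta)=G^{1/2}$.

The main difficulty is that, given the second moments, the unknown rotation has dependent columns and is not uniformly distributed. The following lemma controls its cumulants.

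**Lemma 4.1.** *Let $\ell\ge50$ and $1\le p<\ell$. Let $R\in O(\ell)$ have density proportional to $\exp\{-\operatorname{tr}(D_1R'D_2R)\}$ with respect to Haar measure, where $D_1,D_2$ are diagonal and $\|D_1\|\|D_2\|\le\ell/(100p)$. Every joint cumulant of $p$ entries of $R$, repetitions allowed, is at most $(40p^2/\ell)^{p-1}$ in absolute value.*

*Proof.* Appendix (Section 7.5).

## 5 The Threshold for the Indian Buffet Process

**Theorem 5.1.** *Assume the model of Section 2 with the Laplace slab and the IBP prior (2.4). Fix $\varepsilon\in(0,1/2]$.*

*(a) If $1\le\alpha\le G^{-\varepsilon}\min(n,n^{1/2}G^{1/4})$, a polynomial-time estimator satisfies $\|\widehat B-B\|_F/\|B\|_F\to0$ in probability, after zero padding and a signed permutation of its columns.*

*(b) If $n^{1/2}G^{1/4+\varepsilon}\le\alpha\le n$, let $T=\sum_{k:\theta_k\ge1/2}a_k^{\otimes4}$. With overwhelming probability over $\theta$, every spectral estimator of degree at most $G^{c(\varepsilon)}$ satisfies, conditionally on $\theta$,*
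$$|\mathsf E\langle M,T\rangle|\lesssim G^{-\varepsilon}\big(\mathsf E\|M\|^2\,\mathsf E\|T\|^2\big)^{1/2}.$$

*(c) If $1\le\alpha\le G^{-\varepsilon}n$, exhaustive search consistently recovers every $a_k$ with $\theta_k\ge1/2$, up to sign.*

*Proof.* In (a), Lemma 2.1(a) allows us to apply Theorem 3.1 with $\varepsilon/2$. The recovered columns have total squared error at most $G^{1-\varepsilon/20}\sum_k\theta_k$. Before truncation, the $\theta_k$ form a Poisson process with intensity $\alpha\,d\theta/\theta$. The columns with $\theta_k<G^{\varepsilon/2}/n$ therefore have expected total squared norm at most $G\alpha\,G^{\varepsilon/2}/n=o(G\alpha)$. Finally, Chebyshev's inequality gives $\|B\|_F^2/(G\sum_k\theta_k)\to1$, and $\sum_k\theta_k/\alpha$ is bounded away from zero in probability.

In (b), let $\ell=\lceil G^{1/2+\varepsilon}\rceil$, which is $o(n)$. With overwhelming probability, $T$ has $N\le0.8\alpha$ summands. For $k\le N$, Lemma 2.1(b) shows that $J=\{k,\dots,k+\ell-1\}$ spans at most $2\ell/\alpha\le3G^{-\varepsilon/2}\sqrt{\ell/n}$. Apply Theorem 4.2 with $\theta_0=1/4$ and sum over $k$. Since $\langle a_k^{\otimes4},a_m^{\otimes4}\rangle\ge0$, we have $\mathsf E\|T\|^2\ge N$. The correlation is thus at most $C\sqrt N/\ell\le CG^{-\varepsilon}$.

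Part (c) follows from Lemma 2.1(a) and Theorem 4.1 with $\varepsilon/2$. □

For $n=G$, parts (a) and (b) place the transition at $\alpha=G^{3/4}$. Part (c) shows that the dense factors remain statistically recoverable up to $\alpha=G^{1-\varepsilon}$.

**Corollary 5.1.** *Let $A_0$ be an unknown $K\times K$ orthogonal matrix. Suppose we observe $A_0\beta_1,\dots,A_0\beta_G$, where (2.1) holds with a Gaussian or Laplace slab. Let the $\theta_k$ be iid from a fixed bounded density on a compact subinterval of $(0,1)$. For every $\varepsilon>0$, a polynomial-time algorithm using $G=\lceil K^{4/3+\varepsilon}\rceil$ samples recovers all columns of $A_0$, up to signs and order, with maximum error tending to zero in probability.*

*Proof.* Draw a $G\times K$ standard normal matrix $\Xi$ and form $y^j=\Xi A_0\beta_j+e_j$. This is (1.1) with $n=G$ and $\Omega=\Xi A_0$. With overwhelming probability, each interval of length $1/K$ contains at most $\log^2G$ of the $\log\theta_k$. As in Lemma 2.1,
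$$\ell(\theta)\lesssim(K^2/G+1)\log^4G=o(G^{1/2-\varepsilon'})$$
for some $\varepsilon'>0$. Apply Theorem 3.1 and return the vectors $\Xi'\widehat a/\sqrt G$. These are consistent because $\|\Xi'\Xi/G-I\|\to0$. □

## 6 Discussion

The cost of rotating to sparsity is governed by the number of factors that second moments cannot tell apart. With equal strengths this is the full factor dimension. Under the IBP it is about $\alpha^2/n$, and this difference changes the exponent of the computational threshold.

Our results have three limitations. The algorithm is designed to establish an exponent, and its grid and number of restarts are too large for practical use. We make no claim that PXL-EM reaches (1.2). Finally, Theorem 4.2 concerns a class of estimators. Low-degree bounds are standard evidence of computational hardness, but they do not cover all polynomial-time algorithms (Jia and Vijayaraghavan, 2026).

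## 7 Appendix

### 7.1 Preliminaries

Write $X\prec u$, or $X=O_\prec(u)$, if for every $c>0$ we have $|X|\le G^cu$ with overwhelming probability. All bounds are uniform, so they hold simultaneously over polynomially many choices. The variables to which we apply this notation have polynomially bounded moments, so exceptional events contribute negligibly to expectations.

The hypotheses of Lemma 3.1 force $n\ge G^\varepsilon$. Gaussian concentration then gives
$$a_k'a_m=\mathbb I(k=m)+O_\prec(G^{-\varepsilon/2}).\tag{7.1}$$

We use two standard inequalities. First, let $h$ be a random symmetric matrix of dimension at most $G$, with $\|h\|\prec u$ and $\|\mathsf Eh^2\|\prec v$. Truncation and the matrix Bernstein inequality (Tropp, 2012) show that the mean $\bar h$ of $N\le G$ independent copies satisfies
$$\|\bar h-\mathsf Eh\|\prec\sqrt{v/N}+u/N.\tag{7.2}$$

Second, for independent centered Euclidean vectors and $r\ge2$, Rosenthal's inequality (Pinelis, 1994) states that
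$$\mathsf E\Big\|\sum y_m\Big\|^r\le C_r\Big\{\Big(\sum\mathsf E\|y_m\|^2\Big)^{r/2}+\sum\mathsf E\|y_m\|^r\Big\}.$$
We have $\mathsf E|\beta_{jm}|^r\le C_r\theta_m$. Adding the Gaussian noise gives, for a fixed matrix $W$ and conditionally on $A$,
$$\|Wx_j\|^2\prec\operatorname{tr}(WSW')+\max_m\|Wa_m\|^2.\tag{7.3}$$

### 7.2 Proof of Lemma 3.1

Put $\bar\alpha=\sqrt{n\bar\ell}$ and $\zeta=t+iw$, so that $F(\lambda)=w\operatorname{Im}(\lambda-\zeta)^{-1}$. The definitions give
$$\eta\le G^{-\varepsilon/4},\qquad\frac{\bar\alpha}{n\eta}\le G^{-\varepsilon/4},\qquad\frac1{\eta^2tG}\le G^{-\varepsilon/2},\qquad\tau\lesssim tG^{-\varepsilon}.\tag{7.4}$$
For $\lambda\ge0$ we have $\lambda/|\lambda-\zeta|\lesssim1/\eta$ and $F(\lambda)\le w/|\lambda-\zeta|$. In particular, $\theta_mf_m\lesssim t$.

*A perturbation bound.* Let $H_0,H_1$ be symmetric and put $\Lambda=|H_0-\zeta|$. If $\|\Lambda^{-1/2}(H_1-H_0)\Lambda^{-1/2}\|\le\delta\le1/2$, then
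$$F(H_1)-F(H_0)=w\Lambda^{-1/2}E\Lambda^{-1/2},\qquad\|E\|\le2\delta.\tag{7.5}$$
Indeed, $H_1-\zeta=\Lambda^{1/2}(U+\Delta)\Lambda^{1/2}$ with $U$ unitary and $\|\Delta\|\le\delta$. A Neumann series gives $\|(U+\Delta)^{-1}-U^{-1}\|\le2\delta$. Taking imaginary parts proves (7.5).

*From $\Theta$ to $S$.* Let $\Lambda_0=|\Theta+\tau-\zeta|$. By Definition 2.1, an interval of length $\sqrt{\bar\ell/n}$ contains at most $\bar\ell$ of the $\log\theta_m$. An interval of any greater length $r$ therefore contains at most $2\bar\alpha r$ of them.

Group the factors by the distance of $\log\theta_m$ from $\log(t-\tau)$. Distances up to $\eta$ contribute $O(\bar\alpha)$ to $\operatorname{tr}(\Theta\Lambda_0^{-1})$, and so does each dyadic range between $\eta$ and $1$. The larger $\theta_m$ give $O(\bar\alpha\log G)$ bounded terms. The smaller ones contribute $O(\bar\alpha)$, since a geometric sum gives $\sum_{\theta_m\le t}\theta_m\lesssim\bar\alpha t$. Hence
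$$\operatorname{tr}(\Theta\Lambda_0^{-1})\lesssim\bar\alpha\log G.$$

Let $\Phi=A\Theta^{1/2}$. Then $H=\Phi'\Phi$ is the sample covariance of $n$ independent $\mathcal N(0,\Theta)$ vectors. By (7.2) and (7.4),
$$\|\Lambda_0^{-1/2}(H-\Theta)\Lambda_0^{-1/2}\|\prec\sqrt{\bar\alpha/(n\eta)}+\bar\alpha/n\lesssim G^{-\varepsilon/8}.\tag{7.6}$$
The left side is thus at most $\delta$ with overwhelming probability.

Order the $\theta_m$ and the eigenvalues $\lambda_m$ of $H$ decreasingly. The maps $x\mapsto x\pm\delta|x+\tau-\zeta|$ are increasing, so (7.6) and Weyl's monotonicity theorem give
$$|\lambda_m-\theta_m|\le\delta|\theta_m+\tau-\zeta|.$$
It follows that $|\lambda_m+\tau-\zeta|\asymp|\theta_m+\tau-\zeta|$, and that $\lambda_m\lesssim\theta_m$ when $\theta_m\ge t/2$. By Ky Fan's principle, the remaining eigenvalues sum to at most $\sum_{\theta_m<t/2}H_{mm}\lesssim\bar\alpha t$. Since $S=\Phi\Phi'+\tau I$ and $n\tau\lesssim1$, we obtain
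$$\operatorname{tr}(S\Lambda^{-1})\prec\bar\alpha+1/t,\qquad\text{where now }\Lambda=|S-\zeta|.\tag{7.7}$$

*From $S$ to $\widehat S$.* By (7.3) and (7.7), $\|\Lambda^{-1/2}x_j\|^2\prec\bar\alpha+1/w$. The covariance of this vector has norm $O(1/\eta)$. Hence (7.2) and (7.4) give
$$\|\Lambda^{-1/2}(\widehat S-S)\Lambda^{-1/2}\|\prec G^{-\varepsilon/8}.$$
By (7.5), $\widehat F^2\preceq\widehat F\preceq2w\Lambda^{-1}$. Together with (7.7), this proves (iii).

Let $F_0=\operatorname{diag}(f_m)$. Because $F(S)\Phi=\Phi F(H+\tau)$,
$$\widehat F\Phi-\Phi F_0=\{\widehat F-F(S)\}\Phi+\Phi\{F(H+\tau)-F(\Theta+\tau)\}.$$
Both $\|\Lambda^{-1/2}\Phi\|^2$ and $\|\Phi\Lambda_0^{-1/2}\|^2$ are $O(1/\eta)$, and both $\|\Lambda^{-1}\|$ and $\|\Lambda_0^{-1}\|$ are at most $1/w$. Two applications of (7.5) give
$$\|\widehat F\Phi-\Phi F_0\|\lesssim\delta\sqrt t.$$
Taking column $m$ proves (i). By (7.6), $\|F_0HF_0-\Theta F_0^2\|\le\delta\|F_0^2\Lambda_0\|\le\delta w$. Since $\|\Theta F_0^2\|\lesssim t$, taking Gram matrices proves (ii).

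We used only $\ell(\theta)\le\bar\ell\le G^{-\varepsilon}n$, which proves the last assertion. □

### 7.3 Proof of Theorem 3.1

There are $O(G^4)$ candidates. Each requires a bounded number of passes over the data and one eigendecomposition, which gives the running time.

Condition on $A$ and batch $0$, on the event where (7.1) and Lemma 3.1 hold. Since $\eta^2n\bar\ell=G^{\varepsilon/2}\max\{\bar\ell^2,\,n\bar\ell/(tG)\}$ and $\bar\ell\le G^{1/2-\varepsilon}$,
$$d^2\lesssim tG^{1-\varepsilon},\qquad d\lesssim nt,\qquad nt\ge G^\varepsilon.\tag{7.8}$$
By (7.3), $\|z\|^2\prec d$. For a fixed bounded vector $u$, also $u'z\prec1$ and $\mathsf E(u'z)^2\lesssim t$.

**Step 1: one application of the cumulant map.** Additivity of cumulants gives
$$\mathsf Eh(Z)=\sum_m\kappa_m(p_m'Zp_m)p_mp_m'+\frac{\operatorname{Var}(\sigma_j^2)}{n^2}\big\{\operatorname{tr}(\widehat F^2Z)\widehat F^2+2\widehat F^2Z\widehat F^2\big\}.\tag{7.9}$$
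The last term has norm $O(\|Z\|/n)$. For $Z=gg'$, it has norm $O(\|g\|^2/n^2)$.

Suppose $Z$ is fixed and both scalar coefficients in (3.1) are $O_\prec(q)$. Then
$$\|h\|\prec qd,\qquad\|\mathsf Eh^2\|\prec q^2dt,\qquad u'hu\prec q,\qquad\mathsf E(u'hu)^2\prec q^2t.$$
For the second bound, use $(z\tilde z'+\tilde zz')^2\preceq2\|\tilde z\|^2zz'+2\|z\|^2\tilde z\tilde z'$. By (7.2) and (7.8), the sampling error $E=\widehat{\mathcal T}_s[Z]-\mathsf Eh(Z)$ satisfies
$$\|E\|\prec tG^{-\varepsilon/2}q/\sqrt d,\qquad u'Eu\prec tG^{-\varepsilon/2}q/d.\tag{7.10}$$

We need three choices of $q$. For $Z=uu'$ with $\|u\|=1$, take $q=1$.

For $Z=gg'$, take $q=d$. Indeed, $g'\widehat FS\widehat Fg\prec d$ and $\max_m|g'p_m|\prec1$, so (7.3) gives $(g'z)^2\prec d$.

For arbitrary $Z$, take $q=\sqrt d\,\|Z\|$. To check this, let $\|Z\|=1$. Conditioning on $\tilde z$ and applying (7.3) gives $z'Z\tilde z\prec\sqrt d$. Write $z=P\beta+z_0$, where the noise satisfies $\|z_0\|\prec1$. The terms of $z'Zz$ involving $z_0$ are $O_\prec(\sqrt d)$. Rosenthal's inequality gives the same bound for $\sum_m(\beta_m^2-\theta_m)p_m'Zp_m$. By decoupling (Vershynin, 2018, Section 6.1), each $L^r$ norm of the off-diagonal part of $\beta'P'ZP\beta$ is at most four times that of $\beta'P'ZP\tilde\beta$. The latter is again $O_\prec(\sqrt d)$. The centering constant cancels in $z'Zz-\tilde z'Z\tilde z$.

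**Step 2: the iteration removes sampling error.** Fix $k$ with $\theta_k\ge G^\varepsilon/n$, and choose a grid point with $0\le t-\theta_k-\tau\le G^{-2}$. Then $\kappa_k\asymp t$. Define
$$\mathcal T[Z]=\sum_m\frac{\kappa_m}{\kappa_k}(p_m'Zp_m)p_mp_m'.$$
Lemma 3.1(ii) implies
$$\|\mathcal T[Z]\|\lesssim\max_m|p_m'Zp_m|\lesssim\|Z\|.\tag{7.11}$$
Put $Z_0=gg'$ and $Z_s=\widehat{\mathcal T}_s[Z_{s-1}]/\kappa_k=\mathcal T[Z_{s-1}]+N_s$. We claim that for $s\le L$,
$$\|N_s\|\prec G^{-\varepsilon/2}+G^{-s\varepsilon/2}\sqrt d,\qquad\max_m|p_m'N_sp_m|\prec G^{-\varepsilon/2}.\tag{7.12}$$

For $s=1$, this follows from (7.9) and (7.10) with $q=d$. Suppose it holds up to $s-1$. Unrolling the recursion and using (7.11) gives
$$\|Z_{s-1}\|\prec1+G^{-(s-1)\varepsilon/2}\sqrt d\lesssim\sqrt d.$$
Batch $s$ is independent of $Z_{s-1}$, so (7.10) applies with $q=\sqrt d\,\|Z_{s-1}\|$. The last term of (7.9) contributes $O_\prec(\sqrt d/(nt))=O_\prec(G^{-\varepsilon/2})$ to $N_s$. This proves (7.12).

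Since $\sqrt d\lesssim G^{1/4}$ and $(L-1)\varepsilon/2\ge1/4$, we conclude that
$$\|Z_L-\mathcal T^L[gg']\|\prec G^{-\varepsilon/2}.\tag{7.13}$$

**Step 3: some start isolates factor $k$.** As $w\ge1/G$, we have $f_k\ge1-G^{-2}$. Lemma 3.1(i) gives $p_k=a_k+O(\delta)$. It follows that $p_m'p_k=a_m'\widehat F^2a_k=O(\delta)$ for $m\ne k$.

Let $Q=\sum_{m\ne k}(\kappa_m/\kappa_k)p_mp_m'$. The function $\kappa$ is Lipschitz and $|\theta_m-\theta_k|f_m\lesssim w$, so $\kappa_mf_m^2\le\kappa_k+O(w)$. Lemma 3.1(ii) now gives
$$\|Q\|\le1+o(1),\qquad p_k'Qp_k\lesssim\delta^2.\tag{7.14}$$

Call $g$ good if
$$3.5\log G\le\frac{(g'p_k)^2}{\|p_k\|^2}\le4\log G,\qquad\max_{m\ne k}(g'p_m)^2\le2.5\log G.$$
The first condition has probability $G^{-1.75-o(1)}$. Given it, the second has probability tending to one. To see this, decompose $g$ along $p_k$ and its orthogonal complement, and use $p_m'p_k=O(\delta)$ with a union bound over $K\le G$ indices. With overwhelming probability, one of the $G^2$ starts is therefore good.

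For a good $g$, induction on $s\le L$ using (7.14) gives
$$\mathcal T^s[gg']=c_sp_kp_k'+\sum_{m\ne k}c_{sm}\frac{\kappa_m}{\kappa_k}p_mp_m',$$
where $c_s=(1+o(1))(g'p_k)^2$ and $0\le c_{sm}\le(2.5+o(1))\log G$. The sum has norm at most $(2.5+o(1))\log G$, and it maps $p_k$ to a vector of length $O(\delta\log G)$.

By (7.13), $Z_L$ is within $O(\delta\log G)$ of a matrix with leading eigenvector $p_k$ and spectral gap of order $\log G$. The Davis–Kahan theorem gives $u=\pm a_k+O(\delta)$.

**Step 4: screening.** Consider any grid point and any candidate $u$. It is independent of batch $L+1$. Put $\pi_m=\kappa_m(u'p_m)^2\ge0$ and $p_m^\perp=(I-uu')p_m$. Then
$$\begin{aligned}u'Z_uu&=\sum_m\pi_m(u'p_m)^2+O_\prec(tG^{-\varepsilon/2}),\\ \operatorname{tr}Z_u-u'Z_uu&=\sum_m\pi_m\|p_m^\perp\|^2+O_\prec(tG^{-\varepsilon/2}).\end{aligned}\tag{7.15}$$
The first line follows from (7.9) and (7.10). For the trace, apply (7.2) with $\operatorname{tr}h\prec d$ and $\mathsf E(\operatorname{tr}h)^2\prec d^2t$. The last term of (7.9) has trace $O(1/n)$.

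For the candidate of Step 3, the first sum in (7.15) is of order $t$. By (7.14), the second is $O(\delta^2t)$. This candidate passes (3.3).

Conversely, suppose $u$ passes. Then $\sum\pi_m\gtrsim t/\log G$ and $\sum\pi_m\|p_m^\perp\|^2\le2\delta t$. By Lemma 3.1(ii) and $\theta_mf_m\lesssim t$, the indices with $f_m<\log^{-2}G$ contribute only $O(t\log^{-2}G)$ to $\sum\pi_m$. Hence some $k$ satisfies
$$f_k\ge\log^{-2}G,\qquad\|p_k^\perp\|^2\prec\delta.$$
The first inequality forces $\theta_k\asymp t$. By Lemma 3.1(i), after a change of sign, $u$ is within $O_\prec(\delta^{1/2})$ of both $a_k$ and $p_k/\|p_k\|$. Consequently $\|\widehat Fu\|^{-1}\prec1$ and $\|v-a_k\|\prec\delta^{1/2}$. Lemma 3.1(ii) also gives
$$\sum_{m\ne k}\theta_m(v'a_m)^2=\|\widehat Fu\|^{-2}\sum_{m\ne k}\theta_m(u'p_m)^2\prec\delta t.\tag{7.16}$$
In view of (7.1), merging and matching leave exactly one output for each factor found in both halves.

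**Step 5: the loadings.** For $j$ in the other half, $x_j$ is independent of $v$ given $A$, and
$$v'x_j-\beta_{jk}=(v'a_k-1)\beta_{jk}+\sum_{m\ne k}(v'a_m)\beta_{jm}+\sigma_jv'e_j/\sqrt n.$$
Every coefficient of a loading is $O_\prec(\delta^{1/2})$. By (7.16) and (7.4), the variance is $O_\prec(\delta t)$. Rosenthal's inequality bounds each error by $O_\prec(\delta^{1/2})$, and (7.2) bounds the sum of their squares by $O_\prec(\delta tG)$. Since $\delta^{1/2}=G^{-\varepsilon/18}$ and $t\asymp\theta_k$, the theorem follows. □

### 7.4 Proof of Theorem 4.1

Use Lemma 3.1 with $\bar\ell=G^{-\varepsilon}n$, at grid points $t\in[1/2,2]$ with $\mathsf E\xi^4-3t\ge c_0/2$. Its proof only needs $t\gtrsim G^\varepsilon/n$, so it applies at all these points. As in Step 3, $\|\sum_m\kappa_mp_mp_m'\|\le\kappa(t)+O(\delta)$. For every unit vector $u$, therefore,
$$\operatorname{cum}_4(u'z)\le\{\kappa(t)+O(\delta)\}\max_m(u'p_m)^2+O(n^{-2}).$$
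If the left side is at least $\kappa(t)-2\sqrt\delta$, then $(u'p_m)^2\ge1-O(\sqrt\delta)$ for some $m$. Since $0\preceq\widehat F\preceq I$, we have $\|a_m-p_m\|^2\le\|a_m\|^2-\|p_m\|^2$. Hence $u=\pm a_m+O(\delta^{1/4})$.

Conversely, let $\theta_k\ge1/2$ and choose $t$ as in Step 2. Every unit vector within $O(\delta)$ of $a_k$ has cumulant at least $\kappa(t)-O(\delta)$.

Estimate the second and fourth moments of $u'z$ from a fresh batch, after truncating $u'z$ at $\pm G^{\varepsilon/100}$. The bias is negligible because $u'z$ has bounded moments of every order. Symmetrization, contraction and the bounded differences inequality bound the error, uniformly in $u$, by
$$O_\prec\big(G^{3\varepsilon/100}\sqrt{d/G}+G^{4\varepsilon/100-1/2}\big).$$
This is $o(\delta)$, because $d\lesssim G^{1-3\varepsilon/4}$. It suffices to search a $\delta$-net of the sphere and keep the vectors whose estimated cumulant is at least $\kappa(t)-\sqrt\delta$. □

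### 7.5 Proof of Lemma 4.1

We use a cumulant recursion analogous to that of Nourdin and Peccati (2010) on Gaussian space. The case $p=1$ is trivial.

The chosen entries miss some column. Changing the sign of that column preserves the density and exchanges the two components of $O(\ell)$. We may therefore work on $SO(\ell)$ with the Frobenius metric. Its Ricci curvature is $(\ell-2)/4$ (Anderson et al., 2010, Appendix F).

For a skew matrix $E$ with $\|E\|_F\le1$, define $X_Ef(R)=\frac d{ds}f(Re^{sE})|_{s=0}$. These vector fields generate isometries. They therefore commute with the Laplacian $\Delta$, and
$$X_E\langle\nabla f,\nabla g\rangle=\langle\nabla X_Ef,\nabla g\rangle+\langle\nabla f,\nabla X_Eg\rangle.$$
Let $N_j(f)$ be the supremum of $|X_{E_1}\cdots X_{E_j}f|$ over $R$ and the $E_i$. Put $b=2p$ and $\|f\|_q=\max_{1\le j\le q}b^{-j}N_j(f)$ for $q\le p$.

An entry of $R$ has $N_j\le1$ for all $j$. Let $U=\operatorname{tr}(D_1R'D_2R)$ and $v=\|D_1\|\|D_2\|$. A $j$th derivative of $U$ is a sum of $2^j$ traces. For $j\ge2$, bounding two of the $E_i$ in Frobenius norm gives $N_j(U)\le2^jv$. In particular,
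$$\operatorname{Ric}+\operatorname{Hess}U\succeq(\ell-2)/4-4v\ge\rho,\qquad\rho=\ell/5.$$

Let $\mathcal L=\Delta-\langle\nabla U,\nabla\cdot\rangle$. Under this curvature bound, the Bakry–Émery estimate gives $N_1(e^{s\mathcal L}f)\le e^{-\rho s}N_1(f)$ (Bakry et al., 2014, Section 3.2). Integrating over $s$ yields
$$\rho N_1(g)\le N_1(\mathcal Lg)\quad\text{for every smooth }g.\tag{7.17}$$

Given a smooth $f$, let $g$ be a smooth solution of $-\mathcal Lg=f-\mathsf Ef$. Apply (7.17) to $X_{E_1}\cdots X_{E_{j-1}}g$ and commute the derivatives through $\mathcal L$. For $j\le q$, this gives
$$\rho N_j(g)\le N_j(f)+\sum_{i=1}^j\binom jiN_{i+1}(U)N_{j-i+1}(g)\le b^j\big\{\|f\|_q+8pv\|g\|_q\big\}.$$
Since $8pv\le\rho/2$, we obtain $\|g\|_q\le(10/\ell)\|f\|_q$. If $f_i$ is an entry of $R$, the product rule now shows that for $0\le j\le q-1$,
$$N_j(\langle\nabla g,\nabla f_i\rangle)\le b(1+b)^j\|g\|_q\le\frac{40p}\ell\,b^j\|f\|_q.\tag{7.18}$$

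Let $\mathsf E_s$ denote expectation after tilting by $\exp(\sum_is_if_i)$. Integration by parts gives $\mathsf E_sf-\mathsf Ef=\sum_is_i\mathsf E_s\langle\nabla g,\nabla f_i\rangle$. Differentiating once in each $s_i$ at zero, we find
$$\operatorname{cum}(f,f_1,\dots,f_q)=\sum_{i=1}^q\operatorname{cum}\big(\langle\nabla g,\nabla f_i\rangle,(f_m)_{m\ne i}\big).$$
Apply this identity $p-1$ times. Each application creates at most $p$ terms and, by (7.18), multiplies the bound on the first argument by at most $40p/\ell$. The final expectations are bounded using the case $j=0$ of (7.18). □

### 7.6 Proof of Theorem 4.2

**Step 1: reduction to a rotation.** Let $\Phi_J=A_J\Theta_J^{1/2}$. Condition on the noise, on all factors and loadings outside $J$, and on $\Phi_J\Phi_J'$. This information determines $S$.

Write $\Phi_J\Phi_J'=V\Lambda V'$, where $V$ has $\ell$ orthonormal columns and $\Lambda$ is diagonal. Then $\Phi_J=V\Lambda^{1/2}R$ for some $R=[r_m]_{m\in J}\in O(\ell)$. Lebesgue measure on $n\times\ell$ matrices is invariant under right rotations. The conditional density of $R$ is therefore proportional to
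$$\exp\Big\{-\frac n2\operatorname{tr}(\Theta_J^{-1}R'\Lambda R)\Big\}\ \propto\ \exp\{-\operatorname{tr}(D_1R'D_2R)\},$$
where $D_1=\frac n2(\Theta_J^{-1}-\theta_k^{-1}I)$ and $D_2=\Lambda-\theta_kI$.

The Gaussian singular value bound gives $\|D_2\|\le C\sqrt{\ell/n}$ except with probability $2e^{-\ell/2}$. By Hölder's inequality, the exceptional event contributes negligibly to (4.1). Outside it, $\|D_1\|\|D_2\|\lesssim G^{-\varepsilon/3}\ell$. If $D\le G^c$ with $c\le\varepsilon/4$, Lemma 4.1 thus applies for all $p\le D+4$.

Let $s_j=(\beta_{jm}/\sqrt{\theta_m})_{m\in J}$. These vectors are independent of $R$ and of the conditioning information. The data are a known affine function of $X=(Rs_1,\dots,Rs_G)$, and $a_k$ is the image of $r_k$ under a known map of bounded norm. It therefore suffices to prove
$$|\mathsf E\langle M(X),r_k^{\otimes4}\rangle|\lesssim\ell^{-1}(\mathsf E\|M(X)\|^2)^{1/2}\tag{7.19}$$
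for polynomials $M$ of degree at most $D$ with values in $(\mathbb R^\ell)^{\otimes4}$. From now on all expectations are conditional.

**Step 2: a cumulant identity.** For small $z=(z_1,\dots,z_G)$, the cumulant generating function of $X$ given $R$ is
$$\frac12\|z\|^2+\Psi_R(z),\qquad\Psi_R(z)=\sum_j\sum_{e\ge4}\langle T_e,z_j^{\otimes e}\rangle,\qquad T_e=\sum_{m\in J}c_{me}r_m^{\otimes e}.$$
Here $|c_{me}|\le C^e$, because the cumulant generating functions of the $s_{jm}$ are analytic and bounded on a common disc. The quadratic term does not depend on $R$, so
$$\frac{\mathsf E[r_k^{\otimes4}e^{\langle z,X\rangle}]}{\mathsf Ee^{\langle z,X\rangle}}=\sum_{q\ge0}\frac1{q!}\operatorname{cum}\big(r_k^{\otimes4},\underbrace{\Psi_R(z),\dots,\Psi_R(z)}_q\big)=\sum_{d\ge0}W_d[z^{\otimes d}].$$
We take the coefficient tensors $W_d$ without symmetrizing. For fixed orders $e_1,\dots,e_q$, different sequences of response indices occupy orthogonal blocks. Hence
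$$\|W_d\|\le\sum_{\substack{e_1+\dots+e_q=d\\e_i\ge4}}G^{q/2}\,\big\|\operatorname{cum}(r_k^{\otimes4},T_{e_1},\dots,T_{e_q})\big\|.\tag{7.20}$$
Multiply the series by $\mathsf Ee^{\langle z,X\rangle}$ and compare Taylor coefficients. The powers $\langle z,X\rangle^e$ span all polynomials, so
$$\mathsf E\langle M,r_k^{\otimes4}\rangle=\sum_{d\le D}\langle W_d,\mathsf E\nabla^dM\rangle.\tag{7.21}$$

**Step 3: derivatives.** For a univariate polynomial $f$ of degree at most $D$,
$$\mathsf Ef'(s_{jm})^2\le CD^3\operatorname{Var}f(s_{jm}).$$
For the Laplace slab, expand $f$ on each half-line in Laguerre polynomials, which satisfy $L_i'=-\sum_{m<i}L_m$ and $L_i(0)=1$. The first identity bounds the second moment of $f'$ under the slab by $CD^2$ times that of $f$. The second bounds $f'(0)^2$ at the cost of another factor $D$. Since $\theta_m\ge\theta_0$, applying this to $f-\mathsf Ef$ proves the claim. For the Gaussian slab, use the orthonormal Hermite polynomials, for which $H_i'=\sqrt i\,H_{i-1}$ and $|H_i(0)|\le1$.

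Given $R$, expand $M$ in products of orthonormal polynomials in the independent variables $s_{jm}$. Each product involves at most $D$ variables. The expected coordinatewise variances therefore sum to at most $D\,\mathsf E(\|M\|^2\mid R)$. Norms of derivative tensors are invariant under $R$, so iteration gives
$$\mathsf E\|\nabla^dM\|^2\le(CD^4)^d\,\mathsf E\|M\|^2.\tag{7.22}$$

**Step 4: the cumulant tensors.** Put $p=d+4$. We show that
$$\big\|\operatorname{cum}(r_k^{\otimes4},T_{e_1},\dots,T_{e_q})\big\|\le(Cp)^{5p}\ell^{-p/4}.\tag{7.23}$$
The law of $R$ is invariant under sign changes of rows and of columns. A joint cumulant of its entries therefore vanishes unless every row index and every column index appears an even number of times. In particular, the tensor in (7.23) has at most $(p\ell)^{p/2}$ nonzero entries.

Fix one entry, and expand each $T_{e_i}$ as a sum over its column index $m_i$. Each resulting term is a cumulant of $q+1$ products, which together contain $p$ entries of $R$. The formula of Leonov and Shiryaev (1959) expresses it as a sum over those partitions $\pi$ of the $p$ positions that connect the $q+1$ products. The summand is the product of the cumulants of the blocks of $\pi$.

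In a nonzero summand, a block $I$ involves at most $|I|/2$ distinct columns. By connectedness, the number of distinct columns other than $k$ is at most $\sum_{I\in\pi}(|I|/2-1)$. For each $\pi$, at most $p^p\ell^{\sum_I(|I|/2-1)}$ sequences $(m_1,\dots,m_q)$ can thus contribute. There are at most $p^p$ partitions. By Lemma 4.1, the entry is bounded by
$$C^pp^{2p}(40p^2)^p\,\ell^{\sum_I(|I|/2-1)-\sum_I(|I|-1)}\le(Cp)^{4p}\ell^{-p/2}.$$
Multiplying by the square root of the number of nonzero entries proves (7.23).

**Step 5: summation.** The sum in (7.20) has at most $2^d$ terms, each with $q\le d/4$. Also, $W_d=0$ for $1\le d\le3$. Combining (7.20)–(7.23) gives
$$|\mathsf E\langle M,r_k^{\otimes4}\rangle|\le\frac C\ell\Big\{1+\sum_{d=4}^D\big(CD^{C_1}G^{1/8}\ell^{-1/4}\big)^d\Big\}(\mathsf E\|M\|^2)^{1/2},$$
where $C_1$ is an absolute constant. Since $G^{1/8}\ell^{-1/4}\le G^{-\varepsilon/4}$, the sum tends to zero when $D\le G^c$ and $c\le\varepsilon/(8C_1)$. This proves (7.19). □

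## References

Anderson, G., Guionnet, A., and Zeitouni, O. (2010), *An Introduction to Random Matrices*, Cambridge University Press.

Auddy, A. and Yuan, M. (2023), "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

Bakry, D., Gentil, I., and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Springer.

Bing, X., He, X., Jin, D., and Zhang, Y. (2023), "Optimal vintage factor analysis with deflation varimax," arXiv:2310.10545.

Błasiok, J. and Nelson, J. (2016), "An improved analysis of the ER-SpUD dictionary learning algorithm," arXiv:1602.05719.

Cardoso, J.-F. and Souloumiac, A. (1993), "Blind beamforming for non-Gaussian signals," *IEE Proceedings F*, 140, 362–370.

Jia, H. and Vijayaraghavan, A. (2026), "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

Jirak, M. and Wahl, M. (2023), "Relative perturbation bounds with applications to empirical covariance operators," *Advances in Mathematics*, 412, 108808.

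Jolliffe, I. T. (1989), "Rotation of ill-defined principal components," *Applied Statistics*, 38, 139–147.

Leonov, V. P. and Shiryaev, A. N. (1959), "On a method of calculation of semi-invariants," *Theory of Probability and Its Applications*, 4, 319–329.

Nourdin, I. and Peccati, G. (2010), "Cumulants on the Wiener space," *Journal of Functional Analysis*, 258, 3775–3791.

Pinelis, I. (1994), "Optimum bounds for the distributions of martingales in Banach spaces," *The Annals of Probability*, 22, 1679–1706.

Ročková, V. and George, E. I. (2014), "Fast Bayesian factor analysis via automatic rotations to sparsity," manuscript, University of Pennsylvania.

Rohe, K. and Zeng, M. (2023), "Vintage factor analysis with varimax performs statistical inference," *Journal of the Royal Statistical Society, Series B*, 85, 1037–1060.

Schramm, T. and Steurer, D. (2017), "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672.

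Schramm, T. and Wein, A. S. (2022), "Computational barriers to estimation from low-degree polynomials," *The Annals of Statistics*, 50, 1833–1858.

Spielman, D., Wang, H., and Wright, J. (2012), "Exact recovery of sparsely-used dictionaries," in *Conference on Learning Theory*.

Teh, Y., Görür, D., and Ghahramani, Z. (2007), "Stick-breaking construction for the Indian buffet process," in *Artificial Intelligence and Statistics*.

Tropp, J. A. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Vempala, S. and Xiao, Y. (2015), "Max vs min: Tensor decomposition and ICA with nearly linear sample complexity," in *Conference on Learning Theory*.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

von Soosten, P. and Warzel, S. (2019), "Non-ergodic delocalization in the Rosenzweig–Porter model," *Letters in Mathematical Physics*, 109, 905–922.

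Zhai, Y., Yang, Z., Liao, Z., Wright, J., and Ma, Y. (2020), "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *Journal of Machine Learning Research*, 21.

[^1]: Vempala and Xiao (2015) state a nearly linear sample bound for independent component analysis. Their estimator divides by a characteristic function that is exponentially small at the chosen frequency, while their analysis controls only additive errors. We have not been able to reconcile that claim with the later lower bound, and we do not use it.
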